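\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\Fone}{\texorpdfstring{\ensuremath{F_1}}{F1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\affdim}{affdim}
\DeclareMathOperator{\CCdim}{CCdim}
\DeclareMathOperator{\diag}{diag}

\title{Subset Sums and Convex Calibration Dimension\\
for the Weighted Multi-Label \Fone{} Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

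\begin{document}
\maketitle

\begin{abstract}
With $s$ equally important labels, the instance-wise \Fone{} loss has convex
calibration dimension $\Theta(s^2)$. We ask what happens when label $j$ has a
positive weight $w_j$ and sets are measured by their total weight. The answer
depends on the number $\nu_w$ of distinct subset sums of the weights. For
every $w$, the weighted loss $L^w$ satisfies
\[
  \tfrac15\,\nu_w^{1/4}-2\le\CCdim(L^w)\le s\,\nu_w .
\]
Convex calibrated surrogates of polynomial dimension therefore exist exactly
when the weights have polynomially many subset sums. Every weight vector
outside finitely many hyperplanes, however close to uniform, requires
dimension $2^{\Omega(s)}$. The lower bound creates Bayes ties from interlacing
subset sums, using partial fractions and a minimax argument.

We also compute the exact rank of the weighted score matrix and prove matching
bounds in three settings. The dimension is $\Theta(s\nu_w)$ when the weights
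take a bounded number of values. For random $b$-bit weights with $b\le s/32$,
it is $2^{b+O(\log s)}$ with high probability. Its minimum is $\Theta(s^2)$
over all weights and $\Theta(s^3)$ over pairwise distinct weights.
\end{abstract}

\noindent\textbf{Keywords:} multi-label classification $\cdot$ weighted
\Fone{} loss $\cdot$ convex calibration dimension $\cdot$ subset sums

\section{Introduction}

The instance-wise \Fone{} score compares a true and a predicted subset of $s$
labels by dividing the size of their intersection by their average size.
Labels often differ in importance. A rare annotation says more than a common
one \citep{clark2013information}, and some regions of an image matter more than
others \citep{crum2006generalized}. The direct way to express this is to give
each label a positive weight and to replace size by total weight. For Hamming
loss, this change does not even affect the Bayes-optimal prediction.

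For equal weights, the \Fone{} loss admits convex calibrated surrogates of
dimension $s^2+1$ \citep{nowak2019sharp,zhang2020convex}. \citet{zhang2026f1}
showed that its matrix has rank $s^2-s+2$ and that quadratic dimension is
necessary. Both of those proofs group the label sets by cardinality and use a
Cauchy matrix indexed by the cardinalities. With weights, the Cauchy matrix is
indexed by the subset sums, and there can be anywhere from $s+1$ to $2^s$ of
them. This suggests two questions:
\begin{enumerate}
  \item Which weights admit a convex calibrated surrogate of polynomial
        dimension?
  \item Can some choice of weights bring the dimension below quadratic?
\end{enumerate}

We show that polynomial dimension is possible if and only if the weights have
polynomially many subset sums, and that no weights allow subquadratic
dimension. The dimension depends on additive relations among the weights, and
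closeness to the uniform vector does not keep it small. For example, give half
of the labels weight $1$ and the rest weight $\theta$. The dimension is
$\Theta(s^2)$ for $\theta=2$ and $\Theta(s^3)$ for $\theta=\sqrt2$. A generic
perturbation of either vector makes it exponential.

The main work is in the lower bound, since a large rank does not exclude a
low-dimensional convex surrogate. The witness distribution of
\citet{zhang2026f1} creates ties by prescribing fractional label marginals
among outcomes of the same size. For generic weights no two outcomes have the
same weight, so this is impossible. We instead use two families of outcomes
whose weights interlace, and read their probabilities off the residues of a
rational function with prescribed double zeros. A combinatorial lemma finds
such families in every weight vector with many subset sums.

\paragraph{Contributions.}
Let $\nu_w$ be the number of distinct subset sums of $w\in\R_{>0}^s$. We give
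an exact formula for the affine dimension of the weighted loss $L^w$ and show
that equal weights minimize it (Theorem~\ref{thm:rank}). Our main result
(Theorem~\ref{thm:main}) is that, for every $s$ and $w$,
\[
  \tfrac15\,\nu_w^{1/4}-2\le\CCdim(L^w)\le s(\nu_w-1).
\]
The upper bound is tight up to a constant when the weights take a bounded
number of values (Theorem~\ref{thm:few}). It is tight up to a factor $O(s^2)$
for random integer weights with at most $s/32$ bits
(Theorem~\ref{thm:random}). Finally, Theorem~\ref{thm:min} shows that,
uniformly in $t\in\{1,\ldots,s\}$,
\[
  \min\bigl\{\CCdim(L^w):\text{no value occurs more than $t$ times in }w\bigr\}
  =\Theta(s^3/t).
\]

\section{Setup and background}

Write $[s]=\{1,\ldots,s\}$, $\cY=2^{[s]}$ and $N=2^s$, and let $\chi_A$ be the
incidence vector of $A\in\cY$. Fix $w\in\R_{>0}^s$, and put
$w(A)=\sum_{j\in A}w_j$ and $W=w([s])$. The weighted \Fone{} score of a report
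$B$ against an outcome $A$ is
\[
  F^w(A,B)=\frac{2\,w(A\cap B)}{w(A)+w(B)},
\]
with $F^w(\varnothing,\varnothing)=1$. The loss matrix has entries
$L^w_{A,B}=1-F^w(A,B)$. The weights are known and do not depend on the
outcome. For $U\subseteq[s]$, let
\[
  \Sigma(U)=\{w(A):A\subseteq U\},\qquad
  \nu(U)=|\Sigma(U)|,\qquad \nu_w=\nu([s]).
\]
For disjoint $U$ and $V$,
\begin{equation}\label{eq:submult}
  \nu(U)\le\nu(U\cup V)\le\nu(U)\,\nu(V).
\end{equation}
The sets of weight $m$ form \emph{layer} $m$.

Let $L\in\R_+^{N\times N}$ be a loss matrix and $\Delta_N$ the set of
distributions on $\cY$. A report is \emph{Bayes optimal} under $p\in\Delta_N$
if it minimizes $p^\top L_{\cdot,B}$. The trigger set $Q_B^L$ consists of the
distributions under which $B$ is Bayes optimal. A convex surrogate of
dimension $d$ is a map $\psi:\mathcal C\to\R_+^N$ with convex coordinates on a
convex set $\mathcal C\subseteq\R^d$. It is \emph{calibrated} if some link
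$\operatorname{pred}:\mathcal C\to\cY$ satisfies
\[
  \inf\bigl\{p^\top\psi(u):u\in\mathcal C,\
     p\notin Q^L_{\operatorname{pred}(u)}\bigr\}
  >\inf_{u\in\mathcal C}p^\top\psi(u)
  \qquad\text{for all }p\in\Delta_N .
\]
The least dimension of a calibrated convex surrogate is $\CCdim(L)$.

Let $\affdim(L)$ be the dimension of the affine hull of the columns of $L$.
Let $\mu_Q(p)$ be the dimension of the space of vectors $v$ such that
$p\pm\varepsilon v\in Q$ for all small $\varepsilon>0$.
\citet[Theorems~12 and~16]{ramaswamy2016ccdim} proved that, whenever
$p\in Q_B^L$,
\begin{equation}\label{eq:RA}
  |\operatorname{supp}(p)|-\mu_{Q_B^L}(p)-1\le\CCdim(L)\le\affdim(L).
\end{equation}
Like \citet{zhang2026f1}, we apply the first inequality in the following form.

\begin{lemma}[Independent ties]\label{lem:ties}
Let $B_0,\ldots,B_d$ be Bayes optimal under a distribution with support $\cU$.
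If the restricted differences $L_{\cU,B_i}-L_{\cU,B_0}$, $i\in[d]$, are
linearly independent, then $\CCdim(L)\ge d$.
\end{lemma}

\noindent Appendix~\ref{app:ties} recalls the short derivation. We also use
the classical fact that a square Cauchy matrix $(1/(m_i+k_l))_{i,l}$ is
nonsingular when the $m_i>0$ are distinct and the $k_l\ge0$ are distinct.

\section{Related work}

\paragraph{Unweighted \Fone{} and Jaccard losses.}
A quadratic number of statistics determines a Bayes-optimal \Fone{} report
\citep{dembczynski2011exact,waegeman2014bayes}, and the surrogates of
\citet{nowak2019sharp} and \citet{zhang2020convex} estimate such statistics.
The closest work to ours is \citet{zhang2026f1}, which treats $w=\one$. Our
rank formula adapts its factorization. We also take from it the idea of making
many supersets of a core set tie, and Lemma~\ref{lem:balanced} is a weighted
form of its witness. \citet{zhang2026jaccard} proved that the unweighted
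Jaccard loss has calibration dimension $\Theta(2^s)$, using a factorial
identity for that loss. Both witnesses treat the labels outside the core as
interchangeable, which they are not under general weights.

\paragraph{Weighted overlap measures.}
Weighted overlap is used to evaluate segmentations
\citep{crum2006generalized} and ontology annotations
\citep{clark2013information}. Protocols differ in how they average. We take
the expectation of the per-instance ratio, whereas consistency results for
ratios of aggregated counts \citep{koyejo2015consistent} concern a different
objective. We know of no earlier study of how label weights affect the rank or
the calibration dimension of the instance-wise loss.

\paragraph{Subset sums and interpolation.}
Counting subset sums is a classical topic \citep{nathanson1995inverse}, and
inverse Littlewood--Offord theory describes the structure of vectors that have
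only polynomially many \citep{nguyen2011optimal}. We need only elementary
counts, which we prove. Two other familiar ideas enter our arguments. Placing
double zeros to make a nonnegative function vanish at chosen points is
standard for Chebyshev systems \citep{karlin1966tchebycheff}. The sign choice
in Lemma~\ref{lem:split} is the usual greedy step in number partitioning.

\section{Exact rank of the weighted \Fone{} matrix}

For each positive $m\in\Sigma([s])$, let
$d_m=\dim\operatorname{span}\{\chi_A:w(A)=m\}$, and put $\rho_w=\sum_m d_m$.

\begin{theorem}[Rank and affine dimension]\label{thm:rank}
For every $s\ge1$ and $w\in\R_{>0}^s$,
\[
  \rank(F^w)=\rho_w+1,\qquad \affdim(L^w)=\rho_w .
\]
Moreover, $\rho_w\ge s^2-s+1$, which is the value for equal weights.
\end{theorem}

\noindent\emph{Proof sketch.}
On nonempty sets the score matrix equals $P(C\otimes\diag(w))P^\top$, where $P$
has one incidence block per layer and $C$ is a positive-definite Cauchy matrix.
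This gives the two formulas. For the inequality, adding the heaviest label to
the other $s-1$ raises $\rho_w$ by at least $2s-2$. Repeated weights contribute
to this increase through the layer dimensions, and distinct weights contribute
through the number of layers. Appendix~\ref{app:rank} has the details.

\medskip
Since $d_m\le s$, the second inequality in \eqref{eq:RA} gives the following.

\begin{corollary}[Surrogate upper bound]\label{cor:upper}
For every $w\in\R_{>0}^s$, one has $\CCdim(L^w)\le\rho_w\le s(\nu_w-1)$.
\end{corollary}

\section{A subset-sum lower bound on convex calibration dimension}

The lower bound rests on three lemmas. The first reduces Bayes optimality to
the nonnegativity of one rational function per label. For a distribution $q$
on nonempty sets, define
\begin{equation}\label{eq:H}
  H_j^q(k)=\mathbb E_{A\sim q}
  \left[\frac{(w(A)+W)\,\one\{j\in A\}-w(A)}{w(A)+k}\right],
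  \qquad j\in[s],\quad 0\le k\le W.
\end{equation}
Let $\widetilde q$ be the distribution with
$\widetilde q_A\propto(w(A)+W)q_A$. It has the same support as $q$.

\begin{lemma}[Optimality test]\label{lem:test}
Let $q$ be a distribution on nonempty sets.
\begin{enumerate}
\item[(a)] Suppose that $H_j^q\ge0$ on $[0,W]$ for every $j$. Then $[s]$ is
Bayes optimal under $\widetilde q$, and so is every $B$ such that
$H_j^q(w(B))=0$ for all $j\notin B$.
\item[(b)] For all $j\in[s]$ and $k\in[0,W]$,
\[
  H_j^q(k)\ge\frac{W}{W+k}\bigl(2\Pr\nolimits_q(j\in A)-1\bigr).
\]
\end{enumerate}
\end{lemma}

\noindent See Appendix~\ref{app:test} for the proof. By part~(b), a label with
marginal at least $1/2$ under $q$ has $H_j^q\ge0$, whatever its weight. The
second lemma uses this to build a witness without assuming any equality
between subset sums.

\begin{lemma}[Interlacing witness]\label{lem:interlace}
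Let $S,S',X\subseteq[s]$ be pairwise disjoint, let $\delta=|w(S)-w(S')|$, and
let $h\ge1$ be an integer. Suppose that $\nu(S)\ge h+1$ and that $\Sigma(X)$
contains $2h+1$ points at pairwise distances greater than $\delta$. Then
$\CCdim(L^w)\ge h$.
\end{lemma}

\noindent\emph{Proof sketch.}
Each outcome contains one of the blocks $S,S'$ and avoids the other. The labels
of $S$ then share a function $H^q_j$, with a positive residue for each outcome
containing $S$ and a negative residue for each other outcome. Varying the
outcome inside $X$ makes the two kinds of poles alternate. This is exactly the
sign pattern of $Q(k)^2/\prod_i(k+m_i)$, so we can place $h$ double zeros at
the weights of $h$ chosen reports. The resulting probabilities can be very
uneven and need not give the labels of $X$ marginal $1/2$. We repair this by
mixing such distributions, using complementation in $X$ and the minimax
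theorem. Appendix~\ref{app:interlace} gives the complete argument.

\medskip
The third lemma locates the sets $S,S',X$ in an arbitrary weight vector.

\begin{lemma}[Splitting the labels]\label{lem:split}
Let $K\ge2$ be an integer with $\nu_w\ge2K^4$. There are pairwise disjoint
$S,S',X\subseteq[s]$ such that $\nu(S)\ge K$, $\nu(X)\ge K$, and distinct
points of $\Sigma(X)$ differ by at least $|w(S)-w(S')|$.
\end{lemma}

\noindent This is proved in Appendix~\ref{app:split}.

\begin{theorem}[Subset sums control the CC-dimension]\label{thm:main}
For every $s\ge1$ and $w\in\R_{>0}^s$,
\[
  \tfrac15\,\nu_w^{1/4}-2\le\CCdim(L^w)\le s(\nu_w-1).
\]
In particular, along any sequence of weight vectors, $\CCdim(L^w)$ is
polynomially bounded in $s$ if and only if $\nu_w$ is.
\end{theorem}

\noindent\emph{Proof sketch.}
Apply Lemma~\ref{lem:split} with $K=4h+1$, keep every second point of
$\Sigma(X)$, and use Lemma~\ref{lem:interlace}. Appendix~\ref{app:main} checks
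the constants and derives the next corollary.

\begin{corollary}[Superpolynomial dimension]\label{cor:generic}
\leavevmode
\begin{enumerate}
\item[(a)] If $w$ lies on none of the hyperplanes $z^\top w=0$ with
$z\in\{-1,0,1\}^s\setminus\{0\}$, then $\CCdim(L^w)\ge2^{s/4}/5-2$.
\item[(b)] If $w_j=2^j$, then $\CCdim(L^w)\ge2^{\lfloor(s-1)/2\rfloor}-1$.
\item[(c)] If $w_j=\log(j+1)$, then $\CCdim(L^w)=2^{\Theta(s/\log s)}$.
\end{enumerate}
\end{corollary}

\begin{remark}[Exact and approximate calibration]
The weights in part~(a) form an open dense set of full measure, so the
quadratic dimension at $w=\one$ is unstable. This instability concerns exact
calibration. If $1\le w_j\le1+\varepsilon$ for all $j$, then $F^w$ and
$F^{\one}$ differ entrywise by at most $\varepsilon$. An unweighted
Bayes-optimal report then has weighted regret at most $2\varepsilon$. For
generic $w$, removing that last error takes exponentially many dimensions.
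\end{remark}

\section{Matching bounds for structured and random weights}

Exact relations among the weights allow a stronger witness, in which each
relation contributes its own family of independent ties.

\begin{lemma}[Balanced witness]\label{lem:balanced}
Let $X,S_0,S_0',\ldots,S_n,S_n'\subseteq[s]$ be pairwise disjoint, with
$w(S_i)=w(S_i')>0$ for $0\le i\le n$. Then
\[
  \CCdim(L^w)\ge n\min\{\nu(X),\nu(S_0)\}.
\]
\end{lemma}

\noindent See Appendix~\ref{app:balanced} for the proof.

\begin{theorem}[Few weight values]\label{thm:few}
If the entries of $w$ take $r$ distinct values, then
\[
  5^{-r-1}(s-4r)\,\nu_w\le\CCdim(L^w)\le s\,\nu_w .
\]
\end{theorem}

\noindent\emph{Proof sketch.}
Cut each class of equal weights into fifths. Three of the fifths supply $X$,
$S_0$ and $S_0'$, and the other two supply singleton pairs. Passing to one
fifth divides the number of subset sums by at most $5^r$.
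Appendix~\ref{app:few} proves the theorem and the following consequence.

\begin{corollary}[Dependence on rational relations]\label{cor:rational}
\leavevmode
\begin{enumerate}
\item[(a)] Fix finitely many positive values whose span over $\mathbb Q$ has
dimension $e$. If $w$ takes these values, each on $\Theta(s)$ labels, then
$\CCdim(L^w)=\Theta(s^{e+1})$.
\item[(b)] Let half of the labels have weight $1$ and half have weight
$\theta>1$. Then $\CCdim(L^w)=\Theta(s^2\min\{a,s\})$ with absolute constants,
where $a$ is the numerator of $\theta$ in lowest terms, and $a=\infty$ for
irrational $\theta$.
\end{enumerate}
\end{corollary}

For random weights of bounded precision, the number of bits determines the
dimension up to a polynomial factor in $s$.

\begin{theorem}[Random weights]\label{thm:random}
Let $b$ be an integer with $1\le b\le s/32$, and draw the $w_j$ independently
and uniformly from $\{1,\ldots,2^b\}$. With probability at least $1-2^{-s}$,
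\[
  2^{b-35}-1\le\CCdim(L^w)\le s^2\,2^b .
\]
\end{theorem}

\noindent\emph{Proof sketch.}
With high probability, every set of at least $s/8$ labels has $\Omega(2^b)$
subset sums. A maximal pair of disjoint sets of equal weight is large, so
Lemma~\ref{lem:interlace} applies with $\delta=0$. The estimates are in
Appendix~\ref{app:random}.

\medskip
Together, the two witnesses answer our second question.

\begin{theorem}[Smallest possible dimension]\label{thm:min}
Let $s\ge48^2$ and $t\in[s]$. If no value occurs more than $t$ times in $w$,
then
\[
  \CCdim(L^w)\ge\frac{\lfloor s/192\rfloor^3}{2t}.
\]
The weights $w_j=\lceil j/t\rceil$ satisfy $\CCdim(L^w)\le2s^3/t$. In
particular, every weight vector requires dimension $\Omega(s^2)$, and every
vector of distinct weights requires dimension $\Omega(s^3)$.
\end{theorem}

\noindent\emph{Proof sketch.}
If $\nu_w\ge s^{12}$, Theorem~\ref{thm:main} suffices. Otherwise the pigeonhole
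principle yields linearly many disjoint pairs of small sets of equal weight,
and Lemma~\ref{lem:balanced} applies. Appendix~\ref{app:min} has the details.

\begin{remark}[Rank as a lower bound]
Rank does not bound calibration dimension from below for general losses, but
it does within this family. With $d=\CCdim(L^w)\ge1$,
Theorems~\ref{thm:main} and~\ref{thm:min} give $\nu_w=O(d^4)$ and
$s=O(d^{1/2})$. Since $\rank(F^w)\le s\nu_w$, it follows that
$d=\Omega(\rank(F^w)^{2/9})$.
\end{remark}

\section{Conclusion}

The number of subset sums of the label weights determines the convex
calibration dimension of the weighted \Fone{} loss up to a polynomial. Equal
weights have the fewest subset sums, the smallest rank and, up to a constant,
the smallest calibration dimension. Almost every weight vector requires
exponential dimension.

We have not determined the best exponent in Theorem~\ref{thm:main}, and we
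have not optimized constants. For the weights of Theorems~\ref{thm:few}
and~\ref{thm:random}, the dimension equals $\nu_w$ up to polynomial factors in
$s$. We do not know whether this holds for all weights. A test case is
$w_j=2^j$, where our bounds have orders $2^{s/2}$ and $2^s$.

\appendix

\section{Proof of the exact-rank result}\label{app:rank}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
The first two steps follow the unweighted argument of \citet{zhang2026f1}.

\paragraph{Step 1: Compute the rank.}
With the empty set listed first, $F^w=\diag(1,G)$, where $G$ is indexed by the
nonempty sets. For positive $m,k\in\Sigma([s])$, $j\in[s]$ and
$A\ne\varnothing$, put
\[
  P_{A,(m,j)}=\one\{w(A)=m\}\,\one\{j\in A\},\qquad
  C_{mk}=\frac2{m+k}=2\int_0^\infty e^{-mx}e^{-kx}\,dx .
\]
Then $G=P(C\otimes\diag(w))P^\top$. Distinct exponentials are linearly
independent, so the Gram matrix $C$ is positive definite, and so is
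$C\otimes\diag(w)$. Hence $G$ and $P$ have the same column space. The matrix
$P$ is block diagonal, and its block for layer $m$ has rank $d_m$. Thus
$\rank(F^w)=1+\rho_w$.

\paragraph{Step 2: Compute the affine dimension.}
The vector $\omega_{(m,j)}=w_j/m$ satisfies $P\omega=\one$. Therefore
$F^wu=\one$ for some $u\in\R^N$. By symmetry, every column $x$ of $F^w$ has
$u^\top x=1$. The columns lie in an affine hyperplane that misses the origin,
so $\affdim(F^w)=\rank(F^w)-1=\rho_w$. The columns of $L^w$ are the vectors
$\one-x$, which have the same affine dimension.

\paragraph{Step 3: Minimize over the weights.}
Let $a(m)$ be the affine dimension of $\{\chi_A:w(A)=m\}$, with $a(m)=0$ if
this set is empty. A nonempty layer with $m>0$ has $d_m=a(m)+1$, and
$a(0)=0$. Hence
\[
  \rho_w+1=\nu_w+\sum_m a(m).
\]
We use induction on $s$. For $s=1$ we have $\rho_w=1$. Let $s\ge2$, assume
that $w_s$ is a largest weight, and use primes for the quantities belonging to
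$(w_1,\ldots,w_{s-1})$.

Layer $m$ consists of the old layer $m$, in the hyperplane $x_s=0$, and a copy
of the old layer $m-w_s$, in the hyperplane $x_s=1$. It therefore contains at
least
\[
  \max\{a'(m),a'(m-w_s)\}+\one\{m\in\Sigma'\}+\one\{m-w_s\in\Sigma'\}
\]
affinely independent points. Bound the maximum below by $a'(m)$ for $m\le w_s$
and by $a'(m-w_s)$ for $m>w_s$. Summing over $m$ gives
\[
  \rho_w+1\ge2\nu'+\sum_m a'(m)+\sum_{m\le w_s}a'(m)
  =(\rho'+1)+\nu'+\sum_{m\le w_s}a'(m).
\]
Suppose that $w_1,\ldots,w_{s-1}$ take $v$ distinct values. The singletons
show that the last sum is at least $s-1-v$. The set $\Sigma'$ contains $0$,
the $v-1$ values below the largest one, and the $s-1$ partial sums of the
weights taken in decreasing order. These numbers are distinct, so
$\nu'\ge s-1+v$. Thus $\rho_w\ge\rho'+2s-2\ge s^2-s+1$. For equal weights,
there are $s-1$ positive layers with $d_m\le s$ and a top layer with $d_m=1$,
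so equality holds.
\end{proof}

\section{Proofs for the subset-sum lower bound}

\subsection{Proof of Lemma~\ref{lem:ties}}\label{app:ties}

\begin{proof}
Let $p$ be the distribution, and suppose that
$p\pm\varepsilon v\in Q_{B_0}^L$ for small $\varepsilon>0$. Then $v$ vanishes
outside $\cU$, and $v_\cU$ is orthogonal to $\one_\cU$ and to the $d$
differences. The differences are orthogonal to $p_\cU$, while $\one_\cU$ is
not, so these $d+1$ vectors are independent. Hence
$\mu_{Q_{B_0}^L}(p)\le|\cU|-d-1$, and \eqref{eq:RA} gives the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}

\begin{proof}
Let $A\ne\varnothing$, and write $m=w(A)$, $k=w(B)$ and $x=w(A\setminus B)$.
Then
\[
  L^w_{A,B}-L^w_{A,[s]}=\frac{2m}{m+W}-\frac{2(m-x)}{m+k}
  =\frac{2}{m+k}\left(x-\frac{m(W-k)}{m+W}\right).
\]
Both $x$ and $W-k$ are sums over the labels outside $B$, so
\begin{equation}\label{eq:gap}
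  L^w_{A,B}-L^w_{A,[s]}
  =\frac2{m+k}\sum_{j\notin B}w_j
    \left(\one\{j\in A\}-\frac m{m+W}\right).
\end{equation}
Average under $\widetilde q$, and put $Z=\mathbb E_q[w(A)+W]>0$. This gives
\[
  \widetilde q^{\,\top}\bigl(L^w_{\cdot,B}-L^w_{\cdot,[s]}\bigr)
  =\frac2Z\sum_{j\notin B}w_jH_j^q(w(B))
\]
for every $B\in\cY$, which proves (a).

The quantity averaged in \eqref{eq:H} is $W/(m+k)$ if $j\in A$ and
$-m/(m+k)$ otherwise. Since $0<m\le W$ and $k\ge0$, the first is at least
$W/(W+k)$ and the second is at least $-W/(W+k)$. Averaging proves (b).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:interlace}}\label{app:interlace}

\begin{proof}
The hypotheses imply that $S$ and $X$ are nonempty. Choose nonempty sets
$E_1,\ldots,E_h\subseteq S$ of distinct weights, and put
\[
  B_l=[s]\setminus E_l,\qquad k_l=w(B_l),\qquad Q(k)=\prod_{l=1}^h(k-k_l).
\]
We will make $[s],B_1,\ldots,B_h$ Bayes optimal at the same time.

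Let $T=[s]\setminus(S\cup S'\cup X)$. For nonempty $D\subseteq X$, define a
\emph{positive} and a \emph{negative} outcome by
\[
  A^+(D)=T\cup D\cup S,\qquad A^-(D)=T\cup D\cup S'.
\]
If $q$ is supported on such outcomes, then all $j\in S$ have the same function
$H_j^q$, namely
\begin{equation}\label{eq:HS}
  H_S^q(k)=\sum_{A\text{ positive}}\frac{q_A\,W}{w(A)+k}
          -\sum_{A\text{ negative}}\frac{q_A\,w(A)}{w(A)+k}.
\end{equation}
Call $\cD$ a \emph{separated family} if it consists of $h+1$ nonempty subsets
of $X$ whose weights differ pairwise by more than $\delta$.

\paragraph{Step 1: Create ties from one separated family.}
For each separated family $\cD$, we construct a distribution $q=q^{\cD}$ on
$\{A^\pm(D):D\in\cD\}$ with two properties:
\begin{enumerate}
\item[(i)] $H_S^q\ge0$ on $[0,W]$, and $H_S^q(k_l)=0$ for all $l\in[h]$;
\item[(ii)] the support of $q$ contains $h+1$ positive outcomes of distinct
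weights.
\end{enumerate}
Both properties survive multiplication by a positive constant, so it is enough
to give unnormalized masses.

If $\delta=0$, the outcomes $A^+(D)$ and $A^-(D)$ have a common weight $m>0$.
Give them masses $m$ and $W$, respectively. Then \eqref{eq:HS} vanishes
identically, and both properties hold.

Now let $\delta>0$. The weights of $A^+(D)$ and $A^-(D)$ are the endpoints of
an interval of length $\delta$. These intervals are disjoint as $D$ ranges
over $\cD$, and the left endpoint always belongs to the same type of outcome.
In order of weight, the $2h+2$ outcomes therefore alternate between positive
and negative. Exactly one of the two extreme outcomes is negative, and we
discard it. This leaves outcomes $A_0,\ldots,A_{2h}$ of weights
$0<m_0<\cdots<m_{2h}$, where $A_i$ is positive exactly when $i$ is even.

Since $Q^2$ has degree $2h$, partial fractions give
\begin{equation}\label{eq:partial}
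  \frac{Q(k)^2}{\prod_{i=0}^{2h}(k+m_i)}=\sum_{i=0}^{2h}\frac{c_i}{k+m_i},
  \qquad
  c_i=\frac{Q(-m_i)^2}{\prod_{i'\ne i}(m_{i'}-m_i)} .
\end{equation}
The roots of $Q$ are nonnegative, so $Q(-m_i)\ne0$. The denominator of $c_i$
has exactly $i$ negative factors, so $(-1)^ic_i>0$. Give $A_i$ mass $c_i/W$
for even $i$ and mass $-c_i/m_i$ for odd $i$. All these masses are positive,
which gives (ii). With them, \eqref{eq:HS} equals \eqref{eq:partial}, which
gives (i).

\paragraph{Step 2: Mix the families.}
We claim that some mixture of the distributions $q^{\cD}$ gives every label of
$X$ marginal at least $1/2$.

Choose $D_1,\ldots,D_{2h+1}\subseteq X$ with weights pairwise more than
$\delta$ apart. Their complements in $X$ have the same property. Let $\lambda$
be any probability distribution on $X$. For each $i$, one of $D_i$ and
$X\setminus D_i$ has $\lambda$-measure at least $1/2$. Hence either $h+1$ of
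the sets or $h+1$ of the complements have measure at least $1/2$. These sets
are nonempty, so they form a separated family $\cD$. For this family,
\[
  \sum_{j\in X}\lambda_j\Pr\nolimits_{q^{\cD}}(j\in A)
  =\mathbb E_{q^{\cD}}\bigl[\lambda(A\cap X)\bigr]\ge\tfrac12 .
\]

Consider the finite zero-sum game in which the maximizer picks a separated
family $\cD$, the minimizer picks $j\in X$, and the payoff is
$\Pr_{q^{\cD}}(j\in A)$. We have shown that the maximizer can earn at least
$1/2$ against each mixed strategy $\lambda$. By the minimax theorem, a single
mixture $q$ of the $q^{\cD}$ satisfies $\Pr_q(j\in A)\ge1/2$ for all $j\in X$.
Property (i) passes to $q$ because $H_S^q$ is linear in $q$. Property (ii)
passes to $q$ because its support contains the support of some $q^{\cD}$.

\paragraph{Step 3: Verify Bayes optimality.}
For $j\in S$, property (i) gives $H_j^q\ge0$. Since $H_S^q(k_1)=0$,
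Lemma~\ref{lem:test}(b) shows that the positive outcomes have total
probability at most $1/2$. The labels of $S'$ therefore have marginal at least
$1/2$. So do the labels of $X$, by Step~2, and the labels of $T$ have
marginal $1$. By Lemma~\ref{lem:test}(b), $H_j^q\ge0$ for all of these labels
as well. Lemma~\ref{lem:test}(a) and property (i) now show that
$[s],B_1,\ldots,B_h$ are Bayes optimal under $\widetilde q$.

\paragraph{Step 4: Show that the ties are independent.}
For a positive outcome $A$ of weight $m$, equation \eqref{eq:gap} reads
\[
  L^w_{A,B_l}-L^w_{A,[s]}=\frac{2W}{m+W}\cdot\frac1{m+k_l}\cdot w(E_l).
\]
Restrict to $h$ of the outcomes in property (ii). The resulting $h\times h$
matrix is a Cauchy matrix with positively rescaled rows and columns, so it is
nonsingular. Lemma~\ref{lem:ties} gives $\CCdim(L^w)\ge h$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}\label{app:split}

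\begin{proof}
Call $U\subseteq[s]$ \emph{admissible} if $K\le\nu(U)<2K$. We have
$\nu(\varnothing)=1$, and adding a label at most doubles $\nu$. Hence every
set with at least $K$ subset sums contains an admissible set. The \emph{gap}
of an admissible set $U$ is the least distance between distinct points of
$\Sigma(U)$.

Let $X$ be an admissible set whose gap $\gamma$ is as large as possible. Among
all disjoint $S,S'\subseteq[s]\setminus X$ with $|w(S)-w(S')|\le\gamma$, which
include $S=S'=\varnothing$, choose a pair that maximizes $|S|+|S'|$. Put
$R=[s]\setminus(X\cup S\cup S')$.

We claim that $\nu(R)<K$. Otherwise $R$ contains an admissible set, whose gap
is at most $\gamma$. Then there are $E,E'\subseteq R$ with
$0<w(E)-w(E')\le\gamma$. After removing their intersection, they are disjoint
and $E$ is nonempty. Add $E$ to the lighter of $S,S'$, breaking a tie
arbitrarily, and add $E'$ to the other. The new imbalance is the distance
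between two numbers in $[0,\gamma]$, so it is at most $\gamma$. This
contradicts maximality.

By \eqref{eq:submult},
\[
  2K^4\le\nu_w\le\nu(X)\,\nu(R)\,\nu(S)\,\nu(S')<2K^2\,\nu(S)\,\nu(S').
\]
Exchanging $S$ and $S'$ if necessary, we obtain $\nu(S)\ge K$. Distinct points
of $\Sigma(X)$ differ by at least $\gamma\ge|w(S)-w(S')|$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and
Corollary~\ref{cor:generic}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Corollary~\ref{cor:upper}. For the lower bound, let
\[
  h=\left\lfloor\frac{(\nu_w/2)^{1/4}-1}{4}\right\rfloor .
\]
Since $4\cdot2^{1/4}<5$, we have $h\ge\nu_w^{1/4}/5-2$. We may assume
$h\ge1$. The integer $K=4h+1$ satisfies $2K^4\le\nu_w$, so
Lemma~\ref{lem:split} provides $S,S',X$. Take the points of $\Sigma(X)$ in
positions $1,3,\ldots,4h+1$ of the increasing order. These $2h+1$ points are
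pairwise more than $|w(S)-w(S')|$ apart. Also $\nu(S)\ge K\ge h+1$, so
Lemma~\ref{lem:interlace} gives $\CCdim(L^w)\ge h$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
In (a), all subset sums are distinct, so $\nu_w=2^s$.

In (b), we may assume $n=\lfloor(s-1)/2\rfloor\ge1$. Take $S=[n]$,
$S'=\varnothing$ and $X=[s]\setminus[n]$. Then $\nu(S)=2^n$ and
$\delta<2^{n+1}$, while $\Sigma(X)$ consists of $2^{s-n}\ge2^{n+1}$ multiples
of $2^{n+1}$. Apply Lemma~\ref{lem:interlace} with $h=2^n-1$.

In (c), put $n=s+1$. Then $\nu_w$ counts the distinct products of subsets of
$\{2,\ldots,n\}$. Subsets of the primes give $\nu_w\ge2^{\pi(n)}$, where $\pi$
is the prime-counting function. Every product divides $n!$, in which a prime
$\ell$ has exponent at most $2n/\ell$. Counting divisors gives
\[
  \log\nu_w\le\sum_{\ell\le n\text{ prime}}\log\frac{3n}{\ell}
  =\pi(n)\log3+\int_2^n\frac{\pi(x)}x\,dx .
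\]
Chebyshev's estimate $\pi(x)=\Theta(x/\log x)$ yields
$\log\nu_w=\Theta(s/\log s)$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Proofs for the matching bounds}

\subsection{Proof of Lemma~\ref{lem:balanced}}\label{app:balanced}

\begin{proof}
Let $T$ consist of the labels outside all of the given sets.

\paragraph{Step 1: Construct the witness.}
Draw a uniformly random subset $D\subseteq X$, and put
\[
  m=w(T)+w(D)+\sum_{i=0}^nw(S_i),\qquad
  \beta=\frac m{m+W}\in\bigl(0,\tfrac12\bigr].
\]
Given $D$, draw independent Bernoulli variables $\xi_0,\ldots,\xi_n$ of mean
$\beta$. Form $A$ from $T\cup D$ by adding $S_i$ when $\xi_i=1$ and $S_i'$ when
$\xi_i=0$. Then $w(A)=m$ for every $\xi$. Let $q$ be the law of $A$. Every pair
$(D,\xi)$ has positive probability.

For $j\in S_i$, the expectation in \eqref{eq:H} vanishes conditionally on $D$,
because $(m+W)\beta=m$. Thus $H_j^q$ is identically zero. Every label outside
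$S_0\cup\cdots\cup S_n$ has marginal at least $1/2$. By
Lemma~\ref{lem:test}, every report that omits only labels of
$S_0\cup\cdots\cup S_n$ is Bayes optimal under $\widetilde q$.

\paragraph{Step 2: Count independent ties.}
Let $h=\min\{\nu(X),\nu(S_0)\}$, and choose $E_1,\ldots,E_h\subseteq S_0$ of
distinct weights. For $i\in[n]$ and $l\in[h]$, put
$B_{il}=[s]\setminus(S_i\cup E_l)$ and $k_{il}=w(B_{il})$. On the support,
\eqref{eq:gap} becomes
\[
  L^w_{A,B_{il}}-L^w_{A,[s]}
  =\frac{2\bigl(w(S_i)(\xi_i-\beta)+w(E_l)(\xi_0-\beta)\bigr)}{m+k_{il}} .
\]
Suppose that a linear combination of these differences, with coefficients
$c_{il}$, vanishes on the support. Fix $i\in[n]$ and compare two outcomes that
differ only in $\xi_i$. This gives
\[
  \sum_{l=1}^h\frac{c_{il}}{m+k_{il}}=0
\]
for all $\nu(X)\ge h$ possible values of $m$. The numbers
$k_{i1},\ldots,k_{ih}$ are distinct, so Cauchy nonsingularity forces
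$c_{il}=0$ for every $l$. The $nh$ differences are therefore independent, and
Lemma~\ref{lem:ties} applies.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:few} and
Corollary~\ref{cor:rational}}\label{app:few}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
By Corollary~\ref{cor:upper}, only the lower bound needs proof, and we may
assume $s>4r$. Let the values $u_1,\ldots,u_r$ occur $s_1,\ldots,s_r$ times.
Put $n_a=\lfloor s_a/5\rfloor$ and $n=\sum_an_a\ge(s-4r)/5>0$. Choose five
disjoint label sets, each containing $n_a$ labels of weight $u_a$ for every
$a$. Call three of them $X,S_0,S_0'$. Match the other two into $n$ pairs of
singletons of equal weight.

The sets $\Sigma(X)$ and $\Sigma(S_0)$ both equal the image of the box
$\prod_a\{0,\ldots,n_a\}$ under $x\mapsto\sum_ax_au_a$. Since
$s_a+1\le5(n_a+1)$, the box $\prod_a\{0,\ldots,s_a\}$ is covered by $5^r$
translates of this smaller box. Hence $\nu(X)=\nu(S_0)\ge5^{-r}\nu_w$.
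Lemma~\ref{lem:balanced} gives $\CCdim(L^w)\ge5^{-r}n\,\nu_w$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rational}]
By Theorem~\ref{thm:few}, it is enough to estimate $\nu_w$.

In (a), the values generate an additive group isomorphic to $\mathbb Z^e$. In
a fixed basis, every subset sum has coordinates $O(s)$, so $\nu_w=O(s^e)$.
Any $e$ rationally independent values among them already give $\Omega(s^e)$
distinct sums.

In (b), $\nu_w\le(s/2+1)^2$, with equality for irrational $\theta$. If
$\theta=a/a'$ in lowest terms, rescale the weights to $a'$ and $a$. Then
$\nu_w\le as+1$. By coprimality, the sums $xa'+ya$ with
$0\le x<\min\{a,s/2\}$ and $0\le y\le s/2$ are distinct. Thus
$\nu_w=\Theta(s\min\{a,s\})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}\label{app:random}

\begin{proof}
All subset sums are integers in $[0,s2^b]$, so Corollary~\ref{cor:upper} gives
the upper bound. The lower bound is trivial for $b\le35$, so assume $b\ge36$.
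Put $n=\lceil s/8\rceil$ and $K=2^{b-34}$.

\paragraph{Step 1: Show that all large sets have many sums.}
For a nonempty finite set $Y\subseteq\mathbb Z$, we have
$\sum_{x\ge1}|Y\cap(Y+x)|=\binom{|Y|}2$. Hence fewer than $|Y|$ positive
integers $x$ satisfy $|Y\cup(Y+x)|<\frac32|Y|$.

Fix a set $U$ of $n$ labels and reveal its weights one at a time. Call a step
\emph{bad} if the current number of subset sums is below $K$ and the step
multiplies it by less than $3/2$. Given the earlier weights, a step is bad with
probability at most $K/2^b=2^{-34}$. If $\nu(U)<K$, the number of steps that
are not bad is at most $\log_{3/2}K\le2b\le n/2$. A union bound over the
possible sets of bad steps gives
\[
  \Pr\bigl(\nu(U)<K\bigr)\le2^n\,2^{-34n/2}=2^{-16n}\le2^{-2s}.
\]
Thus, with probability at least $1-2^{-s}$, every set of at least $n$ labels
has at least $K$ subset sums. Assume from now on that this holds.

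\paragraph{Step 2: Find a large balanced pair.}
Let $X=[n]$. Choose disjoint $S,S'\subseteq[s]\setminus X$ with $w(S)=w(S')$
and $|S|+|S'|$ maximal, named so that $|S|\ge|S'|$. Let
$R=[s]\setminus(X\cup S\cup S')$. Two distinct subsets of $R$ of equal weight
would enlarge the pair, so $2^{|R|}=\nu(R)\le s2^b+1$. Since $s\ge32b$, this
gives $|R|\le s/2$. Hence $|S|+|S'|\ge s/2-n\ge2n$, and so $|S|\ge n$.

Both $\nu(X)$ and $\nu(S)$ are therefore at least $K$.
Lemma~\ref{lem:interlace} applies with $\delta=0$ and $h=K/2-1=2^{b-35}-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:min}}\label{app:min}

\begin{proof}
For $w_j=\lceil j/t\rceil$, the subset sums are integers between $0$ and
$s\lceil s/t\rceil\le2s^2/t$. Corollary~\ref{cor:upper} gives the stated upper
bound.

For the lower bound, put $n=\lfloor s/192\rfloor$. If $\nu_w\ge s^{12}$, then
Theorem~\ref{thm:main} gives $\CCdim(L^w)\ge s^3/5-2\ge n^3$. We may therefore
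assume $\nu_w<s^{12}$.

\paragraph{Step 1: Count sums under the multiplicity bound.}
We claim that $\nu(U)\ge|U|^2/(2t)$ for every $U\subseteq[s]$. List the
weights in $U$ as $u_1\le u_2\le\cdots$, with partial sums $V_i$ and $V_0=0$.
The number $V_i$ and the numbers $V_i-u_l$ with $u_l<u_i$ are subset sums in
$(V_{i-1},V_i]$. They take as many distinct values as $u_1,\ldots,u_i$ do,
which is at least $i/t$. Summing over $i$ proves the claim.

\paragraph{Step 2: Find many balanced pairs.}
Since $s\ge48^2$, any set of at least $s/2$ labels has at least
$(s/48)^{24}\ge s^{12}>\nu_w$ subsets of size $24$. Two of these subsets have
the same weight. Removing their intersection leaves two disjoint nonempty sets
of equal weight, with at most $48$ labels in total. Because $96n\le s/2$, we
can repeat this on the unused labels to obtain $2n$ disjoint pairs, with at
least $s/2$ labels left over.

Let $X$ be the leftover labels. Keep $n$ of the pairs as $(S_i,S_i')$,
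$i\in[n]$, and merge the other $n$ into a single pair $(S_0,S_0')$. Both $X$
and $S_0$ have at least $n$ labels. Step~1 and Lemma~\ref{lem:balanced} give
$\CCdim(L^w)\ge n^3/(2t)$. The last two assertions of the theorem are the
cases $t=s$ and $t=1$.
\end{proof}

\end{document}
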